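\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\CV}{\mathrm{Cost}^{\mathrm{VaR}}_q}
\newcommand{\CE}{\mathrm{Cost}^{\mathrm{ES}}_q}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{\emph{#1}}\ }

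\title{Sharp Complexity Exponents and Moment-Dependent Critical Gains for
Multilevel Stochastic Approximation of Value-at-Risk and Expected Shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity exponent of the multilevel stochastic approximation
algorithm of Cr\'epey, Frikha and Louzi for the value-at-risk (VaR) and expected
shortfall (ES) of a nested loss, for every learning rate $\gamma_1n^{-\beta}$,
$0<\beta\le1$, and every $L^q$-norm, $2\le q<\infty$. The error is the worst case
over models with Lipschitz densities, a uniform first-order weak error and two
finite moments ($q$ for the ES). All recursions start from one fixed point, and
the levels and iteration numbers are optimised. For $\beta=1$, let the gain
$\kappa$ be $\gamma_1$ times the least curvature of the objective function at the
VaR. The cost of an accuracy $\eps$ has exact order $\eps^{-5/2}$ for the VaR if
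$\kappa>\frac{2q-1}{3q}$, and $\eps^{-2}|\ln\eps|^2$ for the ES if
$\kappa>\frac{2q-1}{4q}$. Below these critical gains, it is larger by an explicit
power of $\eps^{-1}$. Further moments of the cash flows have no effect on the
exponents. For the ES, the order $\eps^{-2}|\ln\eps|^2$ also holds for every
$\beta\in(\frac12,1)$ and every $\gamma_1$. The lower bounds rest on a sharp
Gaussian inequality, valid for any scheme that compares each sample with a
threshold determined by the earlier comparisons.
\end{abstract}

\section{Introduction}

The future loss of a derivatives portfolio is a conditional expectation, and
computing its value-at-risk (VaR) or expected shortfall (ES) usually takes two
layers of simulation. An accuracy $\eps$ costs $O(\eps^{-3})$ samples with the
nested Monte Carlo method of Gordy and Juneja~\cite{GJ}. Barrera et
al.~\cite{Barrera} use for the outer layer the stochastic approximation (SA)
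scheme of Bardou et al.~\cite{BFP}. Building on Giles~\cite{Giles} and
Frikha~\cite{Frikha}, Cr\'epey, Frikha and Louzi~\cite{CFL} turn this into a
multilevel SA (MLSA) algorithm. They bound its complexity by
$\eps^{-2}|\ln\eps|^2$ for the ES and by $\eps^{-2-\delta}$ for the VaR, where
$\delta\in[\frac12,1)$ depends on the integrability of the cash flows. Both bounds
require a learning rate $\gamma_1/n$ whose gain, i.e., $\gamma_1$ times the
curvature of the objective function at the VaR, exceeds a constant that is at
least $\frac83$. They also report that the VaR estimate is much more sensitive to
the learning rate than the ES estimate.

Cr\'epey et al.~\cite{CFLP} then proved central limit theorems for MLSA and its
averaged version, with prescribed iteration numbers. Adaptive inner sampling,
which Giles and Haji-Ali~\cite{GH} combined with multilevel Monte Carlo, lowers
the VaR bound to $\eps^{-2}|\ln\eps|^{5/2}$ in the best case treated by Cr\'epey
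et al.~\cite{CFLS}. For the ES, antithetic estimators reach the order $\eps^{-2}$;
see~\cite{GH} and Liang et al.~\cite{Liang}. Wang et al.~\cite{Wang} show that the
exponent $3$ is optimal for a quantile when all scenarios receive the same number
of inner samples. None of these works determines the least cost of MLSA itself, or
which conditions on its learning rate are necessary.

We answer both questions, up to the behaviour at the critical values, for models
with Lipschitz densities and a uniform first-order weak error
(Assumption~\ref{asp}) and for recursions with a common fixed starting point. For
each learning rate $\gamma_1n^{-\beta}$ and each $q\ge2$, we compute the exponent
of the least cost at which MLSA has worst-case $L^q$-error $\eps$
(Theorems~\ref{thm:one} and~\ref{thm:less}). The cash flows need two moments for
the VaR and $q$ for the ES. There are three findings.

First, the best possible orders for MLSA are exactly $\eps^{-5/2}$ and
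$\eps^{-2}|\ln\eps|^2$. In particular, the best $\delta$ is always $\frac12$. The
barrier $\eps^{-5/2}$ is not specific to the Robbins--Monro recursion:
Corollary~\ref{cor:all} extends it to other schemes driven by threshold
comparisons, as long as the finest level uses at least of the order $\eps^{-1}$
inner samples.

Second, for $\beta=1$, the gain needed to reach these orders depends on the norm.
The critical values are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|cccc}
 & \text{SA, exact samples} & \multicolumn{4}{c}{\text{MLSA}}\\
 & \text{any }q & \text{general }q & q=2 & q=4 & q\to\infty\\ \hline
\text{VaR} & 1/2 & (2q-1)/(3q) & 1/2 & 7/12 & 2/3\\
\text{ES} & 1/4 & (2q-1)/(4q) & 3/8 & 7/16 & 1/2
\end{array}
\]
That a single recursion with a small gain $\kappa$ converges at the rate
$n^{-\kappa}$ is classical; see Chung~\cite{Chung} and Major and
R\'ev\'esz~\cite{MR}. The dependence on $q$ comes from the coupling. With $1/h$
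inner samples, the fine and coarse recursions take different steps early on with a
probability of the order $\sqrt h$. The resulting gap is of the order one and
decays only like $n^{-\kappa}$. This rare event contributes
$h^{1/(2q)}n^{-\kappa}$ to the $L^q$-error of the VaR, and
$h^{1/(2q)}n^{-2\kappa}$ to that of the ES.

Third, the ES does not need $\beta=1$. Any $\beta\in(\frac12,1)$ gives the order
$\eps^{-2}|\ln\eps|^2$ with no condition on $\gamma_1$, and no $\beta<\frac12$
does.

Section~\ref{sec:setup} describes the setting and states the results.
Sections~\ref{sec:upper} and~\ref{sec:lower} establish the upper and the lower
bounds. The technical estimates are proved in
Appendices~\ref{app:model}--\ref{app:single}.

\section{Baseline setup}\label{sec:setup}

\subsection{Value-at-risk and expected shortfall}

A \emph{model} consists of independent random vectors $Y,Z$ and a cash flow
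$\varphi(Y,Z)$. Let $\cH=\{1/K:K\in\mathbb N\}$ and
$\overline\cH=\cH\cup\{0\}$. The loss and its nested approximations are
\[
X_0=\E[\varphi(Y,Z)\,|\,Y],\qquad
X_h=h\sum_{k=1}^{1/h}\varphi(Y,Z^{(k)}),\quad h\in\cH,
\]
where the $Z^{(k)}$ are i.i.d.\ copies of $Z$, independent of $Y$. Fix
$\alpha\in(\frac12,1)$. Let $F_h$ be the distribution function of $X_h$, and let
$\xi^h_\star$ and $\chi^h_\star$ be its VaR and ES at level $\alpha$. By
Rockafellar and Uryasev~\cite{RU}, $\xi^h_\star$ minimises the convex function
\[
V_h(\xi)=\xi+\frac{\E[(X_h-\xi)^+]}{1-\alpha},
\]
and $\chi^h_\star=V_h(\xi^h_\star)$. If $X_h$ has a continuous density $f_h$, then
$V_h'=(F_h-\alpha)/(1-\alpha)$ and $V_h''=f_h/(1-\alpha)$.

Fix $p\ge2$ and $a,\Lambda>0$. We denote by $\mathcal M$ the class of models that
satisfy the following conditions.

\begin{assumption}\label{asp}
(i) $\E[|\varphi(Y,Z)|^p]\le\Lambda$.

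(ii) Each $X_h$, $h\in\overline\cH$, has a $\Lambda$-Lipschitz density $f_h$, and
$V_0''(\xi^0_\star)\ge a$.

(iii) $\|F_h-F_0\|_\infty\le\Lambda h$ for all $h\in\cH$.
\end{assumption}

\begin{remark}
Condition (ii) quantifies a part of \cite[Assumption~3.5]{CFL}. Condition (iii)
replaces the expansion in \cite[Assumption~3.2(i)]{CFL} by a bound, which we
require uniformly in $\xi$; see Giorgi et al.~\cite{GLP} for weak error estimates
of this kind. We assume nothing about the conditional law of the inner noise.
\end{remark}

For $\sigma\in[0,1]$, let $\mathsf G_\sigma$ be the Gaussian model
\begin{equation}\label{eq:gauss}
\varphi(Y,Z)=sY+\sigma Z,\qquad Y,Z\sim\mathcal N(0,1),
\end{equation}
with $s>0$ chosen so that $V_0''(\xi^0_\star)=a$. Throughout, $\Lambda$ is large
enough for $\mathcal M$ to contain these models. Our lower bounds use no others.

\subsection{Multilevel stochastic approximation}

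Fix a starting point $\xi_0\in\mathbb R$, an integer $M\ge2$ and a learning rate
$\gamma_n=\gamma_1n^{-\beta}$ with $\gamma_1>0$ and $\beta\in(0,1]$. None of them
depends on the accuracy. Given i.i.d.\ copies $X_h^{(n)}$ of $X_h$, set
$\xi^h_0=\xi_0$ and
\begin{align}
\xi^h_n&=\xi^h_{n-1}-\gamma_nH(\xi^h_{n-1},X^{(n)}_h),\qquad
H(\xi,x)=1-\frac{\ind{x\ge\xi}}{1-\alpha},\label{eq:sa}\\
\chi^h_N&=\frac1N\sum_{n=1}^N\Big(\xi^h_{n-1}
+\frac{(X^{(n)}_h-\xi^h_{n-1})^+}{1-\alpha}\Big).\label{eq:saES}
\end{align}
This is the nested scheme of~\cite{CFL}, with its ES recursion solved. A
\emph{parametrisation} consists of $h_0\in\cH$, $L\ge0$ and positive integers
$N_0,\dots,N_L$. With $h_\ell=h_0M^{-\ell}$, the MLSA estimators are
\begin{equation}\label{eq:ml}
\xi^{\rm ML}=\xi^{h_0}_{N_0}+\sum_{\ell=1}^L
(\xi^{h_\ell}_{N_\ell}-\xi^{h_{\ell-1}}_{N_\ell}),\qquad
\chi^{\rm ML}=\chi^{h_0}_{N_0}+\sum_{\ell=1}^L
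(\chi^{h_\ell}_{N_\ell}-\chi^{h_{\ell-1}}_{N_\ell}).
\end{equation}
The levels are independent. The two recursions of level $\ell\ge1$ are driven by
i.i.d.\ copies of the pair $(X_{h_\ell},X_{h_{\ell-1}})$. The cost is
$\sum_{\ell=0}^LN_\ell/h_\ell$.

For $q\in[2,\infty)$, let $\CV(\eps)$ be the least cost of a parametrisation for
which $\|\xi^{\rm ML}-\xi^0_\star\|_q\le\eps$ in every model of $\mathcal M$.
Define $\CE(\eps)$ in the same way with $\|\chi^{\rm ML}-\chi^0_\star\|_q$.

\subsection{Main results}

Asymptotics are taken as $\eps\downarrow0$, and $\asymp$ means that the ratio of
the two sides stays between two positive constants.

\begin{theorem}\label{thm:one}
Let $\beta=1$, $\kappa:=a\gamma_1$ and $q\in[2,\infty)$.

{\rm(i)} We have $\CV(\eps)=\eps^{-e+o(1)}$ with
\[
e=\max\Big\{\frac52,\ 1+\frac{2q-1}{2q\kappa},\ \frac1\kappa\Big\}.
\]
If $\kappa>\frac{2q-1}{3q}$, then $\CV(\eps)\asymp\eps^{-5/2}$.

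{\rm(ii)} If $q\le p$, we have $\CE(\eps)=\eps^{-e+o(1)}$ with
\[
e=\max\Big\{2,\ 1+\frac{2q-1}{4q\kappa},\ \frac1{2\kappa}\Big\}.
\]
If moreover $\kappa>\frac{2q-1}{4q}$, then
$\CE(\eps)\asymp\eps^{-2}|\ln\eps|^2$.
\end{theorem}

\begin{theorem}\label{thm:less}
Let $\beta\in(0,1)$, $\gamma_1>0$ and $q\in[2,\infty)$.

{\rm(i)} We have $\CV(\eps)=\eps^{-e+o(1)}$ with
$e=\max\{1+\frac3{2\beta},\frac2\beta\}$.

{\rm(ii)} If $q\le p$, we have $\CE(\eps)=\eps^{-e+o(1)}$ with
$e=\max\{2,\frac1\beta\}$. If moreover $\beta>\frac12$, then
$\CE(\eps)\asymp\eps^{-2}|\ln\eps|^2$.
\end{theorem}

Thus no such learning rate removes the logarithms from the ES cost. An antithetic
coupling, proposed as a research direction in~\cite{CFL}, does remove them. As in
Bujok et al.~\cite{BHR} and~\cite{GH}, split the inner samples of each scenario of
level $\ell\ge1$ into $M$ equal blocks. Run one coarse scheme
\eqref{eq:sa}--\eqref{eq:saES} per block, and replace
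$\chi^{h_{\ell-1}}_{N_\ell}$ in \eqref{eq:ml} by the mean of the $M$ outputs.

\begin{proposition}\label{prop:anti}
Let $2\le q<p$. Suppose that $\beta\in(\frac12,1)$, or that $\beta=1$ and
$\kappa>\frac{2q-1}{4q}$. Then the antithetic scheme estimates $\chi^0_\star$ with
$L^q$-error at most $\eps$, uniformly over $\mathcal M$, at a cost
$O(\eps^{-2})$.
\end{proposition}

\section{Upper bounds}\label{sec:upper}

\subsection{Convergence analysis}

If $\beta=1$, pick any $\kappa_-\in(0,\kappa)$ and set $b=1\wedge2\kappa_-$. If
$\beta<1$, set $b=\beta$. Fix $a'\in(0,a)$, with $a'\gamma_1>\kappa_-$ if
$\beta=1$. The constants $c,C>0$ may change from line to line. They may depend on
the fixed parameters and on auxiliary exponents such as $q$ and $\kappa_-$, but
not on the model, $h$, $n$, $N$ or $\eps$.

The first result shows that the weak error controls the strong error of the
indicator. This is why the integrability degree plays no role.

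\begin{lemma}\label{lem:model}
Consider a model in $\mathcal M$ and put
$\cE_h(\xi)=\E[(X_h-\xi)^+]-\E[(X_0-\xi)^+]$.

{\rm(i)} For $h\in\cH$ and $\xi\in\mathbb R$, we have $0\le\cE_h(\xi)\le Ch$,
$\|f_h-f_0\|_\infty\le C\sqrt h$ and
\begin{equation}\label{eq:weakstrong}
\Pb[\ind{X_h\ge\xi}\ne\ind{X_0\ge\xi}]
\le\sqrt{8\|f_h\|_\infty\cE_h(\xi)}\le C\sqrt h.
\end{equation}

{\rm(ii)} There are $r,\bar h>0$, independent of the model, such that for
$h\le\bar h$,
\[
|\xi^h_\star-\xi^0_\star|+|\chi^h_\star-\chi^0_\star|\le Ch
\qquad\text{and}\qquad V_h''\ge a'\text{ on }[\xi^h_\star-r,\xi^h_\star+r].
\]
\end{lemma}

\begin{proof}See Appendix~\ref{app:model}.\end{proof}

\begin{remark}
The first inequality in \eqref{eq:weakstrong} does not use
Assumption~\ref{asp}(iii), and it also applies under the hypotheses
of~\cite{CFL}. Their Assumption~3.2(i) gives $\cE_h(\xi^0_\star)=O(h)$. The proof
of their Theorem~4.6 needs the strong error of the indicator only in its Step~1.6,
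at a point $\xi^0_\star+O(h)$. Since the densities are bounded, that theorem holds
with $\epsilon(h)=\sqrt h$ in each of its three scenarios.
\end{remark}

In the rest of this section, a single recursion has a parameter
$h\in\overline\cH$ with $h\le\bar h$. A coupled pair has parameters $h,Mh\in\cH$
with $Mh\le\bar h$. We write
\[
x_n=\xi^h_n-\xi^h_\star,\qquad y_n=\xi^{Mh}_n-\xi^{Mh}_\star,\qquad
D_n=x_n-y_n,\qquad W(x)=V_h(\xi^h_\star+x)-\chi^h_\star.
\]
The $\sigma$-field generated by the first $n$ samples is $\cF_n$, and $\E_n$ and
$\Pb_n$ denote conditioning on it.

\begin{theorem}\label{thm:var}
Let $q\in[2,\infty)$ and $n\ge1$.

{\rm(i)} We have $\|x_n\|_q\le Cn^{-b/2}$.

{\rm(ii)} If $\beta<1$, then $\|D_n\|_q\le C(h^{1/4}n^{-\beta/2}+n^{-\beta})$.

{\rm(iii)} If $\beta=1$, then $\|D_n\|_q\le Ch^{1/(2q)}n^{-b/2}$, and for
$n\ge h^{-1/2}$,
\[
\|D_n\|_q\le C(h^{1/4}n^{-1/2}+h^{1/(2q)}n^{-\kappa_-}).
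\]

{\rm(iv)} If $\beta=1$ and $\frac12<\kappa_-\le1$, then
$|\E[D_n]|\le C(h^{1/4}n^{-\kappa_-}+h^{1/2}n^{-1/2})$.
\end{theorem}

\begin{proof}See Appendix~\ref{app:var}.\end{proof}

For the ES, \eqref{eq:saES} gives $\chi^h_N-\chi^h_\star=U_N+A_N$, where
\begin{equation}\label{eq:UA}
U_N=\sum_{n=1}^N\frac{(X_h^{(n)}-\xi^h_{n-1})^+
-\E_{n-1}[(X_h^{(n)}-\xi^h_{n-1})^+]}{(1-\alpha)N},\qquad
A_N=\frac1N\sum_{n=0}^{N-1}W(x_n).
\end{equation}

\begin{theorem}\label{thm:es}
Let $2\le q\le p$ and $N\ge1$.

{\rm(i)} We have $\|A_N\|_q\le CN^{-1}\sum_{n=1}^Nn^{-b}$ and
$\|\chi^h_N-\chi^h_\star\|_q\le CN^{-(b\wedge\frac12)}$.

{\rm(ii)} We have
$(\chi^h_N-\chi^h_\star)-(\chi^{Mh}_N-\chi^{Mh}_\star)=T_N+R_N$, where $T_N$ is
centred, $\|T_N\|_q\le C\sqrt{h/N}$ and
\[
\|R_N\|_q\le ChN^{-1/2}+C
\begin{cases}
h^\nu N^{-2\kappa_-}&\text{if }\beta=1,\ \kappa_-<\frac12,\ 0<\nu<\frac1{2q},\\
h^{1/2}N^{-\beta}+N^{-1}\sum_{n=1}^Nn^{-2\beta}&\text{if }\beta<1.
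\end{cases}
\]
\end{theorem}

\begin{proof}See Appendix~\ref{app:es}.\end{proof}

We use two forms of Burkholder's inequality \cite[Theorems~2.10 and~2.11]{HH}. For
martingale increments $d_n$ and $q\ge2$,
\begin{equation}\label{eq:burk}
\Big\|\sum_nd_n\Big\|_q^2\le C\sum_n\|d_n\|_q^2,\qquad
\Big\|\sum_nd_n\Big\|_q^2\le C\sum_n\|\E_{n-1}[d_n^2]\|_{q/2}
+C\big\|\max_n|d_n|\big\|_q^2.
\end{equation}
The first one gives in particular $\|X_h-X_0\|_p\le C\sqrt h$.

\subsection{Complexity analysis}\label{sec:uppercost}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:one}
and~\ref{thm:less}]
It is enough to obtain an error $C\eps$. Fix $h_0\le\bar h$ independently of
$\eps$, and choose $L$ with $\eps\le h_L<M\eps$. By Lemma~\ref{lem:model}(ii), it
remains to bound the errors with respect to $\xi^{h_L}_\star$ and
$\chi^{h_L}_\star$. Rounding the $N_\ell$ up adds at most $2/\eps$ to the cost.

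\step{Step 1. The exponents.}
Let $e'$ be larger than the claimed exponent, and take
$N_\ell=\lceil\eps^{-e'}h_\ell\rceil$. The cost is $O(\eps^{-e'}|\ln\eps|)$, and
$N_\ell h_\ell\ge1$ because $e'>2$. Up to a logarithm, Theorems~\ref{thm:var}
and~\ref{thm:es} bound the error of each level by a sum of terms
$Ch_\ell^uN_\ell^{-v}$, with the following pairs $(u,v)$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
&\beta=1&\beta<1\\\hline
\text{VaR}&(\frac14,\frac12),\ (\frac1{2q},\kappa_-)
&(\frac14,\frac\beta2),\ (0,\beta)\\
\text{ES}&(\frac12,\frac12),\ (\nu,2\kappa_-)
&(\frac12,\frac12),\ (\frac12,\beta),\ (0,1\wedge2\beta)
\end{array}
\]
This includes level $0$, since $h_0$ is a constant. As $\eps\le h_\ell\le1$, we
have $h_\ell^uN_\ell^{-v}\le\eps^{e'v}\max\{1,\eps^{u-v}\}$. This is at most
$\eps^{1+c}$ whenever
\begin{equation}\label{eq:Euv}
e'>\mathfrak e(u,v):=\max\Big\{\frac1v,\ 1+\frac{1-u}v\Big\}.
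\end{equation}
When $\beta<1$, the largest $\mathfrak e(u,v)$ in each cell of the table is the
claimed exponent. When $\beta=1$, it tends to the claimed exponent as
$\kappa_-\uparrow\kappa$ for the VaR, and as
$\kappa_-\uparrow\kappa\wedge\frac12$ and $\nu\uparrow\frac1{2q}$ for the ES. So
\eqref{eq:Euv} can be arranged for all pairs, and the errors of the
$O(|\ln\eps|)$ levels sum to $O(\eps)$.

\step{Step 2. The order $\eps^{-5/2}$.}
Let $\beta=1$ and $\kappa>\kappa_-:=\frac{2q-1}{3q}$. As in~\cite{CFL}, take
\begin{equation}\label{eq:Nvar}
N_\ell=\lceil\eps^{-3/2}(h_\ell/\eps)^{3/4}\rceil,
\end{equation}
which costs $O(\eps^{-5/2})$. By Theorem~\ref{thm:var}(i) and (iii), the error of
level $\ell$ is at most
\[
C\eps(\eps/h_\ell)^{1/8}+C\eps(\eps/h_\ell)^{\frac12-\frac3{4q}}
\le C\eps(\eps/h_\ell)^{1/8}.
\]
These terms sum to $O(\eps)$.

\step{Step 3. The order $\eps^{-2}|\ln\eps|^2$.}
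If $\beta\in(\frac12,1)$, then $b=\beta$. If $\beta=1$ and
$\kappa>\frac{2q-1}{4q}$, choose $\kappa_-$ with
$b=2\kappa_-\in(1-\frac1{2q},1)$, and take $\nu=1-b$. In both cases, with
$\theta=b-\frac12\in(0,\frac12)$, Theorem~\ref{thm:es}(ii) gives
\begin{equation}\label{eq:super}
\|R_N\|_q\le C\sqrt{h/N}\,\big(h^\theta+(Nh)^{-\theta}\big)
\qquad\text{for }Nh\ge1.
\end{equation}
Take $N_\ell=\lceil\eps^{-2}Lh_\ell\rceil$, which costs $O(\eps^{-2}L^2)$. Level
$0$ has an error $O(\eps)$. The terms $T_{N_\ell}$ are independent and centred, so
their sum has norm $O(\eps)$ by \eqref{eq:burk}. The remainders contribute at most
$C\eps\sum_\ell(h_\ell^\theta+(\eps/h_\ell)^{2\theta})=O(\eps)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:anti}]
Together with the fine recursion, each of the $M$ coarse recursions forms a
standard coupled pair. So the level error is the mean of $M$ decompositions
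$T_N+R_N$, and the mean of the remainders satisfies \eqref{eq:super}. The mean of
the terms $T_N$ is given by \eqref{eq:T} in Appendix~\ref{app:es}, with $\Delta_n$
replaced by
\[
\bar\Delta_n=(X_h^{(n)}-\xi^h_{n-1})^+
-\frac1M\sum_{i=1}^M(X^{(n,i)}_{Mh}-\xi^h_{n-1})^+,
\]
where $X^{(n,i)}_{Mh}$ is the mean over block $i$. Convexity gives
$\bar\Delta_n\le0$, and hence
\[
\|\bar\Delta_n\|_1=\E[(\cE_{Mh}-\cE_h)(\xi^h_{n-1})]\le Ch.
\]
Also $\|\bar\Delta_n\|_p\le C\sqrt h$. Since $q<p$, H\"older's inequality yields
$\|\bar\Delta_n\|_q\le Ch^{\frac12+\theta}$ after decreasing $\theta>0$. By
\eqref{eq:burk}, the whole level error thus obeys the bound in \eqref{eq:super}.

Keep $h_0$ and $L$ as above, put $w_\ell=h_\ell^\theta+(\eps/h_\ell)^\theta$ and
take $N_\ell=\lceil\eps^{-2}h_\ell w_\ell\rceil$. Then
$N_\ell h_\ell\ge h_\ell/\eps\ge1$, and level $\ell\ge0$ has an error at most
$C\eps\sqrt{w_\ell}$. Both $\sum_\ell\sqrt{w_\ell}$ and $\sum_\ell w_\ell$ are
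bounded, which controls the error and the cost.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Threshold comparisons of Gaussian samples}

Let $(X^{(n)},\widetilde X^{(n)})_{1\le n\le N}$ be i.i.d.\ Gaussian pairs with
correlation $\rho\in(0,1)$, and let $(\cF_n)$ be their filtration. We call $\Psi$
a \emph{comparison statistic} if it is a function of bits
\[
I_n=\ind{X^{(n)}<t_n(I_1,\dots,I_{n-1})},\qquad 1\le n\le N,
\]
where the $t_n$ are arbitrary real functions. Both $\xi^h_N$ and $A_N$ are
comparison statistics.

For any square-integrable function $\Psi$ of $(X^{(n)})_{n\le N}$, the increment
$d_n=\E_n[\Psi]-\E_{n-1}[\Psi]$ is a function of $X^{(1)},\dots,X^{(n)}$. Draw
$X'$ from the law of $X^{(n)}$ given $\widetilde X^{(n)}$, conditionally
independently of everything else. Let $d_n'$ be $d_n$ with $X^{(n)}$ replaced by
$X'$. We write $\sd_q(\Psi)=\|\Psi-\E[\Psi]\|_q$ and
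\[
\omega=\frac2\pi\arccos(\rho^2)\ge\frac2\pi\sqrt{1-\rho^2}.
\]

\begin{theorem}\label{thm:comp}
Let $\Psi$ and $\widetilde\Psi$ be square-integrable functions of $(X^{(n)})$ and
of $(\widetilde X^{(n)})$ respectively, and let $q\ge2$.

{\rm(i)} We have $\|d_n-d_n'\|_q\le4\sd_q(\Psi-\widetilde\Psi)$ and
$\Var(\Psi-\widetilde\Psi)\ge(1-\rho^2)\Var(\Psi)$.

{\rm(ii)} If $\Psi$ is a comparison statistic, then
$\|d_n-d_n'\|_q\ge(2\omega)^{1/q}\|d_n\|_2$ and
\[
\Var(\Psi-\widetilde\Psi)\ge\omega\Var(\Psi).
\]
The constant $\omega$ in the last inequality cannot be improved.
\end{theorem}

The proof resamples one input at a time along the run of the algorithm, in the
spirit of the decision tree inequality of O'Donnell et al.~\cite{OSSS}.

\begin{proof}
(i) The martingale increment $\widetilde d_n$ of $\widetilde\Psi$ is a function of
$\widetilde X^{(1)},\dots,\widetilde X^{(n)}$. Given $\cF_{n-1}$ and
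$\widetilde X^{(n)}$, it is therefore constant, while $d_n$ and $d_n'$ are i.i.d.
Hence
\[
\|d_n-d_n'\|_q\le2\|d_n-\widetilde d_n\|_q\le4\sd_q(\Psi-\widetilde\Psi),
\qquad \|d_n-d_n'\|_2^2\le2\|d_n-\widetilde d_n\|_2^2.
\]
By the orthogonality of martingale increments,
\begin{equation}\label{eq:tensor}
\Var(\Psi-\widetilde\Psi)\ge\frac12\sum_{n=1}^N\|d_n-d_n'\|_2^2.
\end{equation}
The pair $(X^{(n)},X')$ is Gaussian with correlation $\rho^2$. Gebelein's
inequality~\cite{Gebelein} states that
$\E[g(X^{(n)})g(X')]\le\rho^2\E[g(X^{(n)})^2]$ if $g(X^{(n)})$ is centred. Applied
given $\cF_{n-1}$, it yields $\|d_n-d_n'\|_2^2\ge2(1-\rho^2)\|d_n\|_2^2$. Insert
this into \eqref{eq:tensor}.

(ii) By Plackett's identity~\cite{Plackett}, the derivative of the standard
bivariate Gaussian distribution function in the correlation is the density. For
standard Gaussians $G,G'$ with correlation $\cos\vartheta$, this gives
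\[
\Pb[\ind{G<t}\ne\ind{G'<t}]
=\frac1\pi\int_0^\vartheta\exp\Big(-\frac{t^2}{1+\cos z}\Big)\,\mathrm dz.
\]
The integrand is nonincreasing. For $\vartheta\le\pi/2$, the probability is thus
at least $2\vartheta/\pi$ times its value for independent $G,G'$.

Now $\E_n[\Psi]$ is a function of $I_1,\dots,I_n$. So $d_n=J_n(I_n-\pi_n)$, where
$\pi_n=\Pb_{n-1}[I_n=1]$ and $J_n$ is $\cF_{n-1}$-measurable. The bound just
obtained and Jensen's inequality give
\[
\E[|d_n-d_n'|^q]\ge2\omega\,\E[|J_n|^q\pi_n(1-\pi_n)]
\ge2\omega\,\E\big[\big(J_n^2\pi_n(1-\pi_n)\big)^{q/2}\big]
\ge2\omega\|d_n\|_2^q.
\]
The variance bound follows from \eqref{eq:tensor}. It is an equality for $N=1$,
$t_1=\E[X^{(1)}]$, $\Psi=I_1$ and
$\widetilde\Psi=\E[I_1\,|\,\widetilde X^{(1)}]$.
\end{proof}

In the model $\mathsf G_1$, the pair $(X_h,X_{Mh})$ has
$\rho^2=(s^2+h)/(s^2+Mh)$, so that
\begin{equation}\label{eq:rho}
1-\rho^2\asymp h\qquad\text{and}\qquad\omega\ge c\sqrt h.
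\end{equation}

\begin{corollary}\label{cor:all}
Let $\E^\mu$ and $\Var^\mu$ refer to $\mathsf G_1$ with the cash flow shifted by
$\mu$. Let $\Psi$ be a comparison statistic of $N$ samples of $X_h$ such that
$\E^1[\Psi]-\E^0[\Psi]\ge\frac12$. For any square-integrable statistic
$\widetilde\Psi$ of the coupled samples of $X_{Mh}$,
\[
\sup_{\mu\in[0,1]}\Var^\mu(\Psi-\widetilde\Psi)\ge c\sqrt h/N.
\]
In particular, if $h=O(\eps)$ and this supremum is $O(\eps^2)$, the level
$\Psi-\widetilde\Psi$ costs $N/h\ge c\eps^{-5/2}$.
\end{corollary}

\begin{proof}
For some $\mu\in[0,1]$, we have $\partial_\mu\E^\mu[\Psi]\ge\frac12$. The
Cram\'er--Rao inequality gives $\Var^\mu(\Psi)\ge s^2/(4N)$. Apply
Theorem~\ref{thm:comp}(ii) and \eqref{eq:rho}.
\end{proof}

The condition on $\Psi$ holds as soon as it estimates the VaR of $X_h$ with a bias
at most $\frac14$ for $\mu=0$ and $\mu=1$. So the corollary allows any learning
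rate, including one chosen from the past comparisons, as well as momentum and
Polyak--Ruppert averaging.

\subsection{Convergence analysis}

We work in $\mathsf G_1$, with the notation and the restrictions on $h$ of
Sect.~\ref{sec:upper}. The case $h=0$ covers $\mathsf G_0$. If $\beta=1$ and
$\kappa<1$, we assume $\kappa_->\frac23\kappa$. Parts (ii) and (iii) of the next
lemma say that a fixed number of initial samples has a lasting influence.

\begin{lemma}\label{lem:single}
There are integers $m\le N_*$, independent of $h$, with the following properties.

{\rm(i)} For $N\ge1$, we have $\Var(\xi^h_N)\ge cN^{-\beta}$ and
$\Var(\chi^h_N)\ge c/N$. For $N\ge N_*$, we have $\E[A_N]\ge cN^{-\beta}$.

{\rm(ii)} If $\beta=1$, $\kappa<1$ and $N\ge N_*$, then
$\sd_2(\E_m[\xi^h_N])\ge cN^{-\kappa}$.

{\rm(iii)} If $\beta=1$, $\kappa<\frac12$ and $N\ge N_*$, then
$\sd_2(\E_m[A_N])\ge cN^{-2\kappa}$ and $\E[A_N]\ge cN^{-2\kappa}$.
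\end{lemma}

\begin{proof}See Appendix~\ref{app:single}.\end{proof}

\begin{proposition}\label{prop:level}
{\rm(i)} For all $N\ge1$,
\[
\Var(\xi^h_N-\xi^{Mh}_N)\ge c\sqrt h\,N^{-\beta},\qquad
\Var(\chi^h_N-\chi^{Mh}_N)\ge ch/N.
\]

{\rm(ii)} If $\beta=1$, $q\ge2$ and $N\ge N_*$, with $N_*$ enlarged if necessary,
then
\begin{alignat*}{2}
\sd_q(\xi^h_N-\xi^{Mh}_N)&\ge ch^{1/(2q)}N^{-\kappa}&&\text{if }\kappa<1,\\
\sd_q(\chi^h_N-\chi^{Mh}_N)&\ge ch^{1/(2q)}N^{-2\kappa}\qquad
&&\text{if }\kappa<\tfrac12.
\end{alignat*}
\end{proposition}

\begin{proof}
Part (i) combines Theorem~\ref{thm:comp}, \eqref{eq:rho} and
Lemma~\ref{lem:single}(i). For (ii), note that
$\Var(\E_m[\Psi])=\sum_{n\le m}\|d_n\|_2^2$. For $\Psi=\xi^h_N$,
Lemma~\ref{lem:single}(ii) therefore gives an $n\le m$ with
$\|d_n\|_2\ge cN^{-\kappa}$, and Theorem~\ref{thm:comp} yields the first bound.

In the same way, some increment of $A_N$ satisfies
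$\|d_n-d_n'\|_q\ge ch^{1/(2q)}N^{-2\kappa}$. Resampling $X^{(n)}$ changes the
$n$th increment of $U_N$ by at most $C|X^{(n)}-X'|/N$, which has $L^q$-norm at
most $C\sqrt h/N$. As $2\kappa<1$, this is less than half the previous bound for
large $N$. Apply Theorem~\ref{thm:comp}(i) to $\chi^h_N=\chi^h_\star+U_N+A_N$.
\end{proof}

\subsection{Complexity analysis}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:one}
and~\ref{thm:less}]
\hfill
\step{Step 1. Preliminaries.}
If $\beta=1$ and $\kappa<1$, take $\kappa_-$ close to $\kappa$, with
$\kappa_->\frac12$ if $\kappa>\frac12$. If $\beta=1$ and $\kappa\ge1$, take
$\kappa_-=\frac34$. Then fix $\sigma^2\in\cH$ with $\sigma^2\le\bar h$. The pair
$(X_h,X_{Mh})$ in $\mathsf G_\sigma$ has the law of
$(X_{\sigma^2h},X_{M\sigma^2h})$ in $\mathsf G_1$. So in $\mathsf G_\sigma$, all
the preceding estimates hold at every level, whatever $h_0$ is. We work in this
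model unless stated otherwise.

Consider a parametrisation with $L^q$-error at most $\eps$ over $\mathcal M$, with
$\eps$ small. By independence, the variances of the levels sum to at most
$\eps^2$, and each level has $\sd_q\le2\eps$. Let $j$ be the first level with
$h_j<\eps$, or $j=L$ if there is none. Then $h_\ell\ge\eps/M$ for
$1\le\ell\le j$.

Suppose that for some $u,v>0$ and $\eta\in[0,1)$,
\begin{equation}\label{eq:constraints}
N_0^{-v}\le C\eps,\qquad h_\ell^uN_\ell^{-v}\le C\eps\quad(1\le\ell\le j),
\end{equation}
and that $h_j\le C\eps^{1-\eta}$. Then, with $\mathfrak e$ from \eqref{eq:Euv},
\begin{equation}\label{eq:principle}
\text{the cost is at least }c\,\eps^{-\mathfrak e(u,v)+\eta}.
\end{equation}
Indeed, the cost is at least $N_0\ge c\eps^{-1/v}$, which suffices if $u\ge v$. It
is also at least $N_j/h_j\ge c\eps^{-1/v}h_j^{u/v-1}$, which suffices if $u<v$.

To bound $h_j$, we must rule out that the biases of the recursions cancel the
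nesting bias. This is needed only when $h_j\ge\eps$, in which case $j=L$ and
$L\le C|\ln\eps|$. Both $\xi^h_\star$ and $\chi^h_\star$ are positive multiples of
$(s^2+\sigma^2h)^{1/2}$, because $\alpha>\frac12$. The nesting bias is thus at
least $ch_L$, and
\begin{equation}\label{eq:hL}
ch_L\le\eps+\sum_{\ell=0}^L|B_\ell|,
\end{equation}
where $B_\ell$ is the mean error of level $\ell$ with respect to its own target.

\step{Step 2. The VaR.}
By Lemma~\ref{lem:single}(i) and Proposition~\ref{prop:level}(i),
\eqref{eq:constraints} holds with $(u,v)=(\frac14,\frac\beta2)$. Hence
$N_\ell^{-\beta}\le C\eps^{3/2}$, and so $N_\ell\ge N_*$, for $\ell\le j$. If
$\beta=1$ and $\kappa<1$, parts (ii) of the same results then give
\eqref{eq:constraints} with $(u,v)=(\frac1{2q},\kappa)$ too.

Suppose $h_j\ge\eps$. We bound the $B_\ell$ by Theorem~\ref{thm:var}. If
$\beta<1$, then $|B_\ell|\le C\eps$. If $\beta=1$ and $\kappa\le\frac12$, then
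$|B_0|\le CN_0^{-\kappa_-}\le C\eps^{\kappa_-/\kappa}$ and
\[
|B_\ell|\le C\big(h_\ell^{1/(2q)}N_\ell^{-\kappa}\big)^{\kappa_-/\kappa}
\le C\eps^{\kappa_-/\kappa},\qquad\ell\ge1.
\]
If $\beta=1$ and $\kappa>\frac12$, then $|B_0|\le C\eps$, and
Theorem~\ref{thm:var}(iv) gives
\[
|B_\ell|\le Ch_\ell^{1/4}N_\ell^{-1/2}\big(N_\ell^{\frac12-\kappa_-}
+h_\ell^{1/4}\big)
\le C\eps\big(\eps^{\frac32(\kappa_--\frac12)}+h_\ell^{1/4}\big),\qquad\ell\ge1.
\]
By \eqref{eq:hL}, we have $h_j\le C\eps^{1-\eta}$, where $\eta>0$ can be made
arbitrarily small in the first two cases and $\eta=0$ in the third. Now
\eqref{eq:principle} gives the exponent $\mathfrak e(\frac14,\frac\beta2)$, and
also $\mathfrak e(\frac1{2q},\kappa)$ if $\beta=1$ and $\kappa<1$. For
$\kappa\ge1$, the latter is below $\frac52$ and is not needed. In the third case,
\eqref{eq:principle} gives the bound $c\eps^{-5/2}$.

\step{Step 3. The logarithms for the ES.}
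Lemma~\ref{lem:single}(i) and Proposition~\ref{prop:level}(i) give
\begin{equation}\label{eq:esvar}
\frac1{N_0}+\sum_{\ell=1}^L\frac{h_\ell}{N_\ell}\le C\eps^2.
\end{equation}
So $N_\ell\ge c/\eps\ge N_*$ for $\ell\le j$. By the Cauchy--Schwarz inequality,
the cost is at least
\[
c\eps^{-2}(h_0^{-1/2}+L)^2\ge c\eps^{-2}|\ln h_L|^2.
\]
Either $h_L<\eps$, or \eqref{eq:hL} and Theorem~\ref{thm:es}(i) give
$h_L\le C\eps^{b\wedge\frac12}|\ln\eps|$. In both cases, the cost is at least
$c\eps^{-2}|\ln\eps|^2$. This holds for all $\beta$ and $\gamma_1$.

\step{Step 4. The exponents for the ES.}
In $\mathsf G_0$, all levels $\ell\ge1$ vanish, so that $\E[A_{N_0}]\le\eps$ there.
By Lemma~\ref{lem:single}(i), $N_0\ge c\eps^{-1/\beta}$. With Step~3, this settles
all cases except $\beta=1$, $\kappa<\frac12$.

In that case, Lemma~\ref{lem:single}(iii) gives $N_0^{-2\kappa}\le C\eps$ in the
same way. Returning to $\mathsf G_\sigma$, Proposition~\ref{prop:level}(ii) shows
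that \eqref{eq:constraints} holds with $(u,v)=(\frac1{2q},2\kappa)$. If
$h_j\ge\eps$, apply Theorem~\ref{thm:es} with $\nu=\kappa_-/(2q\kappa)$. We get
$|B_0|\le CN_0^{-2\kappa_-}\le C\eps^{\kappa_-/\kappa}$ and, using
\eqref{eq:esvar},
\[
|B_\ell|\le Ch_\ell N_\ell^{-1/2}
+C\big(h_\ell^{1/(2q)}N_\ell^{-2\kappa}\big)^{\kappa_-/\kappa}
\le C\eps^{\kappa_-/\kappa},\qquad\ell\ge1.
\]
Letting $\kappa_-\uparrow\kappa$, we obtain the exponent
$\mathfrak e(\frac1{2q},2\kappa)$ from \eqref{eq:hL} and \eqref{eq:principle}.
\end{proof}

\begin{remark}
For a single recursion with exact samples and $\beta=1$,
Theorems~\ref{thm:var}(i) and~\ref{thm:es}(i) and Lemma~\ref{lem:single} give the
exponents $\max\{2,\frac1\kappa\}$ and $\max\{2,\frac1{2\kappa}\}$, whatever $q$
is. This accounts for the first column of the table in the introduction.

For MLSA, an optimal mean squared error can hide heavy tails. Let
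$\frac12<\kappa<\frac7{12}$ and use \eqref{eq:Nvar} with $h_0$ small. The
$L^2$-error is $O(\eps)$. But Proposition~\ref{prop:level}(ii), applied to level
$L$, shows that the $L^4$-error in $\mathsf G_1$ is at least
$c\eps^{\frac18+\frac32\kappa}$, which is larger than $\eps$ by a power of
$\eps^{-1}$.
\end{remark}

\section{Conclusion}

Under Assumption~\ref{asp}, with a fixed learning rate and a common fixed starting
point, the best complexities of MLSA are exactly $\eps^{-5/2}$ for the VaR and
$\eps^{-2}|\ln\eps|^2$ for the ES. They hold under much weaker conditions on the
learning rate than were known. In mean square and for $\beta=1$, the critical
gains are $\frac12$ and $\frac38$, where the condition of~\cite{CFL} requires more
than $\frac83$. The ES also tolerates every $\beta\in(\frac12,1)$, whereas the VaR
tolerates no $\beta<1$. This agrees with the difference in robustness reported
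in~\cite{CFL}, although the experiments there use shifted, accuracy-dependent
learning rates that Theorems~\ref{thm:one} and~\ref{thm:less} do not cover.

Outside the ranges where we prove these two orders, and in particular at the
critical values, we have identified only the exponent of the cost. Our lower
bounds do not apply to adaptive inner sampling, and they show that the adaptive
scheme of~\cite{CFLS} improves on a real limitation of MLSA.

\appendix

\section{Proof of Lemma~\ref{lem:model}}\label{app:model}

(i) Let $\Omega_\xi$ be the event in \eqref{eq:weakstrong}. Checking the four
cases gives the discrete Tanaka identity
\[
(X_h-\xi)^+-(X_0-\xi)^+-\ind{X_0\ge\xi}(X_h-X_0)
=|X_h-\xi|\mathbf 1_{\Omega_\xi}.
\]
Since $\E[X_h\,|\,Y]=X_0$, we get
$\cE_h(\xi)=\E[|X_h-\xi|\mathbf 1_{\Omega_\xi}]\ge0$. For $t>0$, splitting
according to whether $|X_h-\xi|\le t$ yields
\[
\Pb[\Omega_\xi]\le2t\|f_h\|_\infty+\cE_h(\xi)/t.
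\]
Optimising in $t$ gives the first inequality in \eqref{eq:weakstrong}. The same
splitting is used in \cite[Lemma~F.1]{CFL}, with a moment of $X_h-X_0$ in place of
$\cE_h(\xi)$.

By Fubini's theorem, $\int\cE_h=\frac12\E[(X_h-X_0)^2]\le Ch$. Moreover,
$\cE_h'=F_h-F_0$. Hence $\cE_h(\xi)\le\int_\xi^{\xi+1}\cE_h+\Lambda h\le Ch$. A
$\Lambda$-Lipschitz probability density is bounded by $\sqrt\Lambda$, which
completes \eqref{eq:weakstrong}. Finally, comparing $f_h-f_0$ with its mean over
an interval of length $t$ gives $\|f_h-f_0\|_\infty\le2\Lambda h/t+\Lambda t$.
Take $t=\sqrt h$.

(ii) By the Lipschitz condition, there is $r>0$ with $V_0''\ge(a+a')/2$ on
$[\xi^0_\star-2r,\xi^0_\star+2r]$. By (i), $V_h''\ge a'$ on this interval for
small $h$. Since $|V_h'(\xi^0_\star)|\le Ch$, the nondecreasing function $V_h'$
has a unique zero, at a distance at most $Ch\le r$ from $\xi^0_\star$. Lastly,
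$|\chi^h_\star-\chi^0_\star|\le\|V_h-V_0\|_\infty\le Ch$ by (i).\qed

\section{Proof of Theorem~\ref{thm:var}}\label{app:var}

We use the following version of Chung's lemma~\cite{Chung}.

\begin{lemma}\label{lem:chung}
Let $\lambda>0$, and let $w_n=\sum_iK_in^{-t_i}$ be a finite sum with $K_i\ge0$.
If $\beta=1$, assume $\max_it_i<\lambda\gamma_1$. Suppose that $z_n\ge0$,
$z_0\le Cw_1$ and
\[
z_n\le(1-\lambda\gamma_n+C\gamma_n^2)z_{n-1}+C\gamma_nw_n,\qquad n\ge1.
\]
Then $z_n\le C'w_n$ for $n\ge1$, where $C'$ does not depend on the $K_i$.
\end{lemma}

\begin{proof}
We have $w_{n-1}\le(1-1/n)^{-\max_it_i}w_n$. So there are $n_0$ and $c>0$ with
\[
0\le(1-\lambda\gamma_n+C\gamma_n^2)w_{n-1}\le(1-c\gamma_n)w_n,\qquad n>n_0.
\]
Choose $C'\ge C/c$ so large that the claim holds up to $n_0$, and use induction.
\end{proof}

Put $S_n=|x_n|+|y_n|$ and $H_n=H(\xi^h_{n-1},X^{(n)}_h)$. Then $H_n$ is bounded
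and $\E_{n-1}[H_n]=W'(x_{n-1})$. A tilde marks the corresponding objects for the
coarse recursion. By Chebyshev's inequality and Lemma~\ref{lem:model}, we have
$S_0\le C$ and $|D_0|\le Ch$. So the moment bounds on $x_n$ and $D_n$ also hold at
time $0$, with their right-hand sides evaluated at $n=1$.

\step{Step 1. Proof of (i).}
As in Costa and Gadat~\cite{CG} and~\cite{CFL}, we compensate for the bounded
drift by a Lyapunov function of exponential growth. We take $G(x)=\sinh^2(x/r)$,
which loses nothing in the curvature. Indeed,
$|W'(x)|\ge a'(|x|\wedge r)\ge a'r\tanh(|x|/r)$, so that
$(G^k)'W'\ge2ka'G^k$ for every integer $k\ge1$. Moreover,
$|(G^k)''|\le C(G^k+G^{k-1})$, and $G(x')\le C(G(x)+\gamma_n^2)$ whenever
$|x'-x|\le C\gamma_n$. With $G_n=G(x_n)$, Taylor's formula gives
\begin{equation}\label{eq:lyap}
\E_{n-1}[G_n^k]\le(1-2ka'\gamma_n+C\gamma_n^2)G_{n-1}^k
+C\gamma_n^2G_{n-1}^{k-1}+C\gamma_n^{2k}.
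\end{equation}
We have $\gamma_n\le Cn^{-b}$, and $kb<2ka'\gamma_1$ if $\beta=1$.
Lemma~\ref{lem:chung} and induction on $k$ yield $\E[G_n^k]\le Cn^{-kb}$. This
proves (i).

\step{Step 2. Separation of the two recursions.}
Lemma~\ref{lem:model} gives $\|W''-\widetilde W''\|_\infty\le C\sqrt h$. Both $W$
and $\widetilde W$ vanish at $0$ with their first derivatives, so
\begin{equation}\label{eq:WW}
|W'(y)-\widetilde W'(y)|\le C\sqrt h\,|y|,\qquad
|W(y)-\widetilde W(y)|\le C\sqrt h\,y^2.
\end{equation}
Let $\tau=\inf\{n:\xi^h_n\ne\xi^{Mh}_n\}$. Comparing both indicators with those of
$X_0$ and using \eqref{eq:weakstrong}, we obtain
\begin{equation}\label{eq:mismatch}
\Pb_{n-1}[H_n\ne\widetilde H_n]\le C\big(\sqrt h+|\xi^h_{n-1}-\xi^{Mh}_{n-1}|\big)
\le C\big(\sqrt h+|D_{n-1}|\ind{\tau<n}\big).
\end{equation}
In particular, $\Pb_{n-1}[\tau=n]\le C\sqrt h$ and $\Pb[\tau\le n]\le Cn\sqrt h$.
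We claim that
\begin{equation}\label{eq:bad}
\E[|D_n|^q\ind{S_n>r}]\le
\begin{cases}Cn^{-q}&\text{if }\beta<1,\\
C\sqrt h\,n^{-q}&\text{if }\beta=1.\end{cases}
\end{equation}
For $\beta<1$, this follows from (i) with a large exponent.

For $\beta=1$, consider $z_{k,n}=\E[G_n^k\ind{\tau\le n}]$. On $\{\tau<n\}$, use
\eqref{eq:lyap}. The event $\{\tau=n\}$ contributes at most
$C\sqrt h\,\E[(G_{n-1}+\gamma_n^2)^k]\le C\gamma_n\sqrt h\,n^{1-kb}$. Thus
\[
z_{k,n}\le(1-2ka'\gamma_n+C\gamma_n^2)z_{k,n-1}+C\gamma_n^2z_{k-1,n-1}
+C\gamma_n\sqrt h\,n^{1-kb}.
\]
Starting from $z_{0,n}\le Cn\sqrt h$, Lemma~\ref{lem:chung} and induction on $k$
give $z_{k,n}\le C\sqrt h\,n^{1-kb}$. The same holds for the coarse recursion.
Taking $k$ large bounds the contribution of $\{\tau\le n\}$ to \eqref{eq:bad}. On
$\{\tau>n\}$, we have $|D_n|=|D_0|\le Ch$, and $\Pb[S_n>r]\le Cn^{-q}$ by (i).
This proves \eqref{eq:bad}.

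\step{Step 3. Proof of (ii) and (iii).}
Write $x,y,D,S$ for the values at time $n-1$, and $\gamma=\gamma_n$. By convexity
and Lemma~\ref{lem:model}(ii), $D(W'(x)-W'(y))\ge a'D^2\ind{S\le r}$. Apply
Taylor's formula for $|\cdot|^q$ to $D_n=D-\gamma(H_n-\widetilde H_n)$, and use
\eqref{eq:WW} and \eqref{eq:mismatch}. This gives
\begin{align*}
\E_{n-1}[|D_n|^q]&\le(1-qa'\gamma)|D|^q
+C\gamma\big(|D|^q\ind{S>r}+|D|^{q-1}\sqrt h\,S\big)\\
&\quad+C(\gamma^2|D|^{q-2}+\gamma^q)\big(\sqrt h+|D|\ind{\tau<n}\big).
\end{align*}
Take $a''\in(0,a')$, with $a''\gamma_1>\kappa_-$ if $\beta=1$. By Young's
inequality, the right-hand side is at most
\[
(1-qa''\gamma)|D|^q+C\gamma\Big(|D|^q\ind{S>r}+(\sqrt h\,S)^q
+(\gamma\sqrt h)^{q/2}+\gamma^{q-1}\sqrt h+\gamma^q\ind{\tau<n}\Big).
\]

If $\beta<1$, note that
$\gamma^{q-1}\sqrt h\le(\gamma\sqrt h)^{q/2}+\gamma^q$. By (i) and \eqref{eq:bad},
the bracket has expectation at most $C((\gamma_n\sqrt h)^{q/2}+\gamma_n^q)$.
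Lemma~\ref{lem:chung} gives (ii).

If $\beta=1$, then $\gamma_n^q\Pb[\tau<n]\le C\sqrt h\,n^{1-q}$, and the bracket
has expectation at most $C((\sqrt h\,n^{-b})^{q/2}+\sqrt h\,n^{1-q})$. Since
$qb/2\le q\kappa_-<qa''\gamma_1$, Lemma~\ref{lem:chung} gives
\[
\|D_n\|_q\le C\big(h^{1/4}n^{-b/2}
+h^{1/(2q)}n^{-\min\{\kappa_-,\,1-1/q\}}\big).
\]
The first bound in (iii) follows because $q\ge2$. For the second, use that
$b/2\in\{\frac12,\kappa_-\}$, and that
$(n\sqrt h)^{1/q}/n\le(n\sqrt h)^{1/2}/n$ when $n\sqrt h\ge1$.

\step{Step 4. Proof of (iv).}
By \eqref{eq:WW} and the Lipschitz continuity of $W''$,
\[
|W'(x)-\widetilde W'(y)-W''(0)D|\le CS(|D|+\sqrt h).
\]
Here $b=1$. So (i) and (iii) with $q=2$ give
\[
|\E[D_n]|\le(1-a'\gamma_n+C\gamma_n^2)|\E[D_{n-1}]|
+C\gamma_n\big(h^{1/4}n^{-1}+h^{1/2}n^{-1/2}\big).
\]
Bound $n^{-1}$ by $n^{-\kappa_-}$ and apply Lemma~\ref{lem:chung}.\qed

\section{Proof of Theorem~\ref{thm:es}}\label{app:es}

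We keep the notation of Appendix~\ref{app:var}. By \eqref{eq:burk},
$\|U_N\|_q\le CN^{-1/2}$. Since $0\le W(x)\le Cx^2$, part (i) follows from
Theorem~\ref{thm:var}(i).

\step{Step 1. Decomposition of the level error.}
Set
\begin{equation}\label{eq:T}
T_N=\sum_{n=1}^N\frac{\Delta_n-\E_{n-1}[\Delta_n]}{(1-\alpha)N},\qquad
\Delta_n=(X_h^{(n)}-\xi^h_{n-1})^+-(X_{Mh}^{(n)}-\xi^h_{n-1})^+.
\end{equation}
As $\|\Delta_n\|_p\le C\sqrt h$, \eqref{eq:burk} gives
$\|T_N\|_q\le C\sqrt{h/N}$. The remainder is
\[
R_N=(U_N-\widetilde U_N-T_N)+(A_N-\widetilde A_N).
\]
The first bracket is a sum of martingale increments bounded by
$C(h+|D_{n-1}|)/N$. Its norm is therefore at most
\begin{equation}\label{eq:mart}
ChN^{-1/2}+\frac CN\Big(\sum_{n=0}^{N-1}\|D_n\|_q^2\Big)^{1/2}.
\end{equation}

\step{Step 2. Case where $\beta=1$.}
Here $b=2\kappa_-<1$. By Theorem~\ref{thm:var}(iii), the last term in
\eqref{eq:mart} is at most $Ch^{1/(2q)}N^{-(1+b)/2}\le Ch^\nu N^{-b}$. By
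\eqref{eq:WW},
\[
|W(x_n)-\widetilde W(y_n)|\le C\big(S_n|D_n|+\sqrt h\,S_n^2\big).
\]
Apply H\"older's inequality, with the exponent $1/(2\nu)>q$ for $D_n$. By
Theorem~\ref{thm:var}(i) and (iii), the right-hand side has $L^q$-norm at most
$Ch^\nu n^{-b}$. Averaging over $n$ gives the claim.

\step{Step 3. Case where $\beta<1$.}
Put $g_n=\sqrt h\,\gamma_n+\gamma_n^2$ and $\Sigma=\sum_{n=1}^Ng_n$. It suffices
to show that $\|R_N\|_q\le ChN^{-1/2}+C\Sigma/N$. Since $\Sigma\ge\gamma_1^2$, we
have $1+\Sigma^{1/2}\le C\Sigma$. For every $k\ge1$, Theorem~\ref{thm:var} gives
\begin{equation}\label{eq:g}
\|D_{n-1}\|_k^2+\big\|S_{n-1}^2(\sqrt h+|D_{n-1}|)\big\|_k\le Cg_n.
\end{equation}
This takes care of \eqref{eq:mart}. It remains to prove
$N\|A_N-\widetilde A_N\|_q\le C\Sigma$.

Write $W(x)=\frac12xW'(x)+Q(x)$. Then $Q'(x)=\frac12(W'(x)-xW''(x))$, so
$|Q'(x)|\le Cx^2$. With \eqref{eq:WW}, we get
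\[
|Q(x_n)-\widetilde Q(y_n)|\le CS_n^2(|D_n|+\sqrt h).
\]
By \eqref{eq:g}, these terms contribute at most $C\Sigma$. The rest of
$N(A_N-\widetilde A_N)$ is $\frac12\sum_{n=1}^N\E_{n-1}[\zeta_n]$, where
$\zeta_n=x_{n-1}H_n-y_{n-1}\widetilde H_n$.

We first remove the conditioning. By \eqref{eq:mismatch},
\[
\E_{n-1}[\zeta_n^2]\le C\big(D_{n-1}^2+S_{n-1}^2(\sqrt h+|D_{n-1}|)\big).
\]
Also $|\zeta_n|\le CS_{n-1}$, and $\|\sup_nS_n\|_q\le C$ because
$\sum_n\E[S_n^k]\le C$ for large $k$. The second inequality in \eqref{eq:burk} and
\eqref{eq:g} yield
\[
\Big\|\sum_{n=1}^N(\zeta_n-\E_{n-1}[\zeta_n])\Big\|_q
\le C(\Sigma^{1/2}+1)\le C\Sigma.
\]

To bound $\sum_n\zeta_n$, square the recursions, as in the usual analysis of
stochastic gradient descent~\cite{NJLS}. With $P_n=x_n^2-y_n^2$,
\[
2\zeta_n=\frac{P_{n-1}-P_n}{\gamma_n}+\gamma_n(H_n^2-\widetilde H_n^2).
\]
Each of the sums $\sum_n\gamma_nH_n^2$ and $\sum_n\gamma_n\widetilde H_n^2$ is of
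the order $N^{1-\beta}$, but their difference telescopes. Indeed, $H$ takes only
the values $1$ and $-\frac\alpha{1-\alpha}$, so
\[
\sum_{n=1}^N\gamma_n(H_n^2-\widetilde H_n^2)
=\frac{1-2\alpha}{1-\alpha}\sum_{n=1}^N\gamma_n(H_n-\widetilde H_n)
=\frac{1-2\alpha}{1-\alpha}(D_0-D_N),
\]
which is bounded in $L^q$. Finally,
$\|P_n\|_q\le\|S_n\|_{2q}\|D_n\|_{2q}\le C\sqrt{\gamma_ng_n}\le C\gamma_n$ and
$0\le\gamma_{n+1}^{-1}-\gamma_n^{-1}\le(n\gamma_n)^{-1}$. Summation by parts and
the Cauchy--Schwarz inequality give
\[
\Big\|\sum_{n=1}^N\frac{P_{n-1}-P_n}{\gamma_n}\Big\|_q
\le C+C\sum_{n=1}^N\frac{\sqrt{g_n}}{n\sqrt{\gamma_n}}
\le C+C\Sigma^{1/2}\Big(\sum_{n\ge1}n^{\beta-2}\Big)^{1/2}\le C\Sigma.
\]
This completes the proof.\qed

\section{Proof of Lemma~\ref{lem:single}}\label{app:single}

Here $X_h\sim\mathcal N(0,s^2+h)$ with $h\in[0,1]$, so all Gaussian estimates are
uniform in $h$.

\step{Step 1. Proof of (i).}
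By Theorem~\ref{thm:var}(i), there is $K$ with $\Pb[|x_{n-1}|\le K]\ge\frac12$ for
all $n$. On this event, the conditional variance of $H_n$ is bounded below. Since
$W'$ is Lipschitz,
\begin{align*}
\Var(x_n)&=\Var\big(x_{n-1}-\gamma_nW'(x_{n-1})\big)
+\gamma_n^2\E[\Var(H_n\,|\,\cF_{n-1})]\\
&\ge(1-C\gamma_n)^+\Var(x_{n-1})+c\gamma_n^2.
\end{align*}
As $(\gamma_n)$ decreases, induction gives
$\Var(x_n)\ge\min\{c\gamma_1,c/C\}\gamma_n$.

By \eqref{eq:UA}, the $n$th martingale increment of $\chi^h_N$ is
$(X_h^{(n)}-\xi^h_{n-1})^+/((1-\alpha)N)$ plus a variable determined by
$\cF_{n-1}$ and $H_n$. On $\{|x_{n-1}|\le K\}$, the event
$\{X_h^{(n)}\ge\xi^h_{n-1}\}$ has conditional probability at least $c$, and given
this event, $X_h^{(n)}$ has variance at least $c$. So each increment has variance
at least $cN^{-2}$, and $\Var(\chi^h_N)\ge c/N$.

Next, $W\ge0$ and $W(x)\ge cx^2$ on $[-1,1]$. Theorem~\ref{thm:var}(i) gives
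\begin{equation}\label{eq:loc}
C\E[W(x_n)]\ge\E[x_n^2\ind{|x_n|\le1}]\ge\Var(x_n)-Cn^{-2}.
\end{equation}
Summing over $N/2\le n<N$ proves the bound on $\E[A_N]$.

\step{Step 2. Linearisation of the drift.}
Let $\beta=1$, and let $i\in\{1,2\}$ satisfy $i\kappa<1$. Put $a_h=W''(0)$ and
$\kappa_h=a_h\gamma_1$. Since $a_h=as/\sqrt{s^2+h}$, we have $\kappa_h\le\kappa$.
Let $\phi$ be the product of
\[
x\exp\bigg(\int_0^x\Big(\frac{a_h}{W'(t)}-\frac1t\Big)\mathrm dt\bigg)
\]
with a fixed smooth function that has compact support and equals $1$ on $[-1,1]$.
The function $W'(t)/t$ is positive and smooth in $(t,h)$, and it equals $a_h$ at
$t=0$. So $\phi$, $\phi'$ and $\phi''$ are bounded uniformly in $h$. We have
$\phi(0)=0$ and $\phi'(0)=1$. On $[-1,1]$, we have $\phi'W'=a_h\phi$ and
$\phi'\ge c$.

For $\psi=\phi^i$, Taylor's formula gives
\[
\psi(x_n)=\Big(1-\frac{i\kappa_h}n\Big)\psi(x_{n-1})
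-\gamma_n\psi'(x_{n-1})\big(H_n-W'(x_{n-1})\big)+\delta_n,
\]
where $|\delta_n|\le C\gamma_n^2+C\gamma_n\ind{|x_{n-1}|>1}$. Thus
$\|\delta_n\|_2\le Cn^{-2}$. Since $i\kappa_h\le i\kappa<1$, the product
$\Pi_n=\prod_{k=1}^n(1-i\kappa_h/k)$ lies between $cn^{-i\kappa_h}$ and
$Cn^{-i\kappa_h}$. Dividing by it, we obtain
\begin{equation}\label{eq:lin}
\frac{\psi(x_n)}{\Pi_n}=\frac{\psi(x_{n-1})}{\Pi_{n-1}}+\mu_n
+\frac{\delta_n}{\Pi_n},\qquad
\sum_{n>k}\frac{\|\delta_n\|_2}{\Pi_n}\le Ck^{i\kappa_h-1},
\end{equation}
where the $\mu_n$ are martingale increments with
\[
\E[\mu_n^2]\ge cn^{2i\kappa_h-2}\,\E\big[x_{n-1}^{2(i-1)}\ind{|x_{n-1}|\le1}\big].
\]

\step{Step 3. Influence of the first samples.}
Suppose that for some $t<1$ and all large $n$, uniformly in $h$,
\begin{equation}\label{eq:hyp}
\E\big[x_n^{2(i-1)}\ind{|x_n|\le1}\big]\ge cn^{-t}.
\end{equation}
For a large even $m$, put
$\Gamma=\psi(x_{m/2})/\Pi_{m/2}+\sum_{m/2<k\le m}\mu_k$. By orthogonality,
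$\sd_2(\Gamma)\ge cm^{i\kappa_h-(1+t)/2}$. By \eqref{eq:lin},
\[
\big\|\E_m[\psi(x_n)]/\Pi_n-\Gamma\big\|_2\le Cm^{i\kappa_h-1},\qquad n\ge m.
\]
As $t<1$, we can fix $m$, independently of $h$, so that this is at most
$\frac12\sd_2(\Gamma)$. For any finitely supported weights $w_n\ge0$, the triangle
inequality then gives
\begin{equation}\label{eq:weights}
\sd_2\Big(\E_m\Big[\sum_{n\ge m}w_n\psi(x_n)\Big]\Big)
\ge\frac12\sd_2(\Gamma)\sum_{n\ge m}w_n\Pi_n\ge c\sum_{n\ge m}w_nn^{-i\kappa}.
\end{equation}

\step{Step 4. Proof of (ii).}
Take $i=1$. Then \eqref{eq:hyp} holds with $t=0$, and \eqref{eq:weights} gives
$\sd_2(\E_m[\phi(x_N)])\ge cN^{-\kappa}$. Since $|x-\phi(x)|\le Cx^2$, we have
$\|x_N-\phi(x_N)\|_2\le CN^{-b}$. This is $o(N^{-\kappa})$ because
$b=1\wedge2\kappa_->\kappa$.

\step{Step 5. Proof of (iii).}
Take $i=2$. By (ii), $\Var(x_n)\ge cn^{-2\kappa}$ for large $n$. So \eqref{eq:loc}
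gives both $\E[A_N]\ge cN^{-2\kappa}$ and \eqref{eq:hyp} with $t=2\kappa<1$. Since
$|W(x)-\frac12a_h\phi(x)^2|\le C|x|^3$,
\[
\Big\|A_N-\frac{a_h}{2N}\sum_{n=m}^{N-1}\psi(x_n)\Big\|_2
\le\frac CN\Big(m+\sum_{n=1}^Nn^{-3\kappa_-}\Big)=o(N^{-2\kappa}),
\]
where we used $2\kappa<1\wedge3\kappa_-$. Now \eqref{eq:weights} yields
$\sd_2(\E_m[A_N])\ge cN^{-2\kappa}$ for large $N$. As $\sd_2(\E_m[\,\cdot\,])$ is
nondecreasing in $m$, the larger of the two values of $m$ serves for both (ii) and
(iii).\qed

\end{document}
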